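# Exact Gaussian Kernel Density Classification in Logarithmic Expected Time for Every Distribution in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density classification asks whether a kernel density estimate built from $n$ samples exceeds a threshold at a query point. For a query drawn from the same distribution as the samples, Gan and Bailis bounded the expected cost of an exact answer by $O(n^{(d-1)/d})$ in dimension $d>1$. Their argument requires that few queries have density close to the threshold. For the Gaussian kernel, we reduce the cost to $O(\log n)$ in every fixed dimension and remove that requirement. The bound holds in the real RAM model, uniformly over all distributions and over all bandwidths and thresholds chosen independently of the sample. The index has linear size and is built in $O(n^{1+\alpha})$ time for any fixed $\alpha>0$. The proof rests on an anti-concentration theorem for Gaussian kernel sums, which shows that sampling alone makes hard queries rare.

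## 1. INTRODUCTION

Many applications of Kernel Density Estimation (KDE) use only one bit of each estimate. An outlier detector needs to know whether a density is low, and a contour plot needs to know on which side of a level each point lies. Gan and Bailis [8] exploit this in their algorithm tKDC, which refines bounds from a k-d tree until they exclude the threshold. Their main theorem gives expected query time $O(n^{(d-1)/d})$ for $d>1$ and $O(\log n)$ for $d=1$, with zero error tolerance. The proof differentiates the distribution function of the density values at the threshold, and the hidden constant depends on that derivative. We call an assumption of this kind a *margin condition*.

To see what the condition excludes, take data distributed uniformly on a sphere in $\mathbb R^3$, and put the threshold at the mean estimated density. Typical queries then lie within sampling noise of the threshold, and tKDC needs linear time (Section 4). Series expansions [10] give much tighter bounds than boxes do, but their cost still depends on the required precision. An arbitrary distribution may have atoms, lattice structure, or clusters at wildly different scales, so no precision fixed in advance is sure to suffice.

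We show that no margin condition is needed. In any fixed dimension, our algorithm, exact Kernel Density Classification (xKDC), classifies a query from the data distribution in $O(\log n)$ expected time. We use the Gaussian kernel and unit-cost real arithmetic, and we treat the bandwidth and threshold as given. Two ideas lead to the result.

First, a random sample creates its own margin. For most query points, the kernel sum falls in any given short interval with probability smaller than every fixed inverse power of the number of nearby points. How short the interval must be depends on the local spacing of those points.

Second, the error of a Taylor expansion about a nearby point is also a power of that spacing. A small, adaptively chosen set of expansions therefore decides almost every query. Only a constant number of queries per bandwidth-sized cell remain on average, and these can afford direct summation.

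Our contributions are:

- An exact classifier for Gaussian KDE in fixed dimension, with linear space, $O(n^{1+\alpha})$ training time, and $O(\log n)$ expected time for queries from the data distribution, whatever that distribution is (Theorem 1).
- An anti-concentration theorem for the Gaussian kernel matrix of any large point set of small diameter in fixed dimension (Theorem 2).
- A linear lower bound for bounding-box pruning on the sphere example (Proposition 1).

Section 2 states the task and Section 3 presents xKDC. Section 4 compares it with tKDC, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the proofs of both theorems.

## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Density Classification

Let $X$ be a multiset of $n$ points in $\mathbb R^d$, and let $f$ be its Gaussian KDE with positive definite bandwidth matrix $H$. After a linear change of coordinates, comparing $f$ with a threshold $t$ is the same as comparing

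$$F(x)=\sum_{y\in X}K(x,y),\qquad K(x,y)=e^{-|x-y|^2},$$

with $\tau=n(2\pi)^{d/2}(\det H)^{1/2}\,t$. We use these coordinates throughout. The *margin* of $x$ is $\gamma(x)=|F(x)-\tau|$.

**Problem 1** (Exact Density Classification). Preprocess $X$ and $\tau$ so that a query $x$ is labeled HIGH if $F(x)>\tau$ and LOW otherwise.

This is the zero-tolerance, single-threshold task analyzed in [8, Appendix A].

### 2.2 Cost Model

We use a real RAM in which arithmetic, square roots, exponentials, logarithms and uniform random choices take unit time. We also allow the usual quadtree primitives: rounding, and finding the smallest dyadic cube containing two points. Rounding is used only to locate points in grids and to set integer parameters.

Fix $d$ and $\alpha\in(0,1)$. Hidden constants depend only on these two numbers. We assume that $n$ exceeds a constant, since otherwise we can sum directly. Balls $B(x,R)$ are closed.

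### 2.3 Spatial Indices

We use two standard structures. Each takes $O(n)$ space and $O(n\log n)$ construction time. Repeated points are stored once, with their multiplicity.

**Approximate Neighbors** [1]. Given $x$ and $i$, one can find in $O(i\log n)$ time $i$ distinct stored points, all within twice the distance from $x$ to its $i$-th nearest stored point.

**Compressed Quadtrees** [12, Chapter 2]. The $O(n)$ nodes are the stored points, viewed as cubes of side zero, and the smallest dyadic cubes containing pairs of them. There is one tree per orthant, and each node has at most $2^d$ children. Given a dyadic cube, one can find the largest node inside it, if any, in $O(\log n)$ time.

## 3. xKDC OVERVIEW

**Overview.** xKDC divides space into cells. A cell that receives enough kernel weight is *active*, and stores Taylor expansions about a few *centers*. A query first tries one expansion at increasing degrees. If that fails, it sums kernels directly over growing balls.

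**Pseudocode.** Algorithm 1 gives the query procedure. Its components are defined below.

```
Algorithm 1  xKDC: Exact Density Classification

function Classify(x)
    Q ← the cell containing x
    if Q is active then                        ▷ Series phase
        c ← a center of Q, 2-approximately nearest to x
        for j = 1, ..., J do
            if c settles x at level j then
                return HIGH if T_{c,j}(x) > τ, else LOW
    for l = 1, 2, ... do                       ▷ Direct phase
        compute F_lo, F_hi for round l
        if F_lo > τ then return HIGH
        if F_hi ≤ τ then return LOW
```

### 3.1 Cells and Ladders

**Cells.** Partition $\mathbb R^d$ into a grid of cubes of diameter $1/2$. Put $\lambda=\sqrt{2\ln n}$. The *weight* of a cell $Q$ is

$$W=W_Q=1+\sum_{y\in X:\ \operatorname{dist}(y,Q)\le\lambda}e^{-\operatorname{dist}(y,Q)^2/2}.$$

Each omitted point would contribute at most $1/n$, and each point contributes $O(1)$ over all cells. Hence

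$$\sum_{y\in X}e^{-|x-y|^2/2}\le W_Q\quad(x\in Q),\qquad\sum_Q(W_Q-1)=O(n).\tag{1}$$

A cell is active if $W\ge W_0$, where $W_0$ is a sufficiently large constant. Active cells are kept in a balanced search tree. For an active cell, set

$$\beta=\frac{\alpha}{100d},\qquad b=\lceil1/\beta\rceil,\qquad k=\lceil W^\beta\rceil,\qquad J=4k^2.$$

By the choice of $W_0$, the integer $k$ exceeds any constant that we need, including $b$. Also,

$$41\,W r^b\le1\quad\text{for }0\le r\le1/J.\tag{2}$$

**Ladders.** For a finite multiset $P$ and a point $x$, define *rungs* by $u_0^P(x)=0$ and

$$u^P_{l+1}(x)=\min\{|x-y|^2:\ y\in P,\ |x-y|^2\ge u^P_l(x)+1\},$$

with $\min\emptyset=\infty$. Write $R_l^P(x)=u_l^P(x)^{1/2}$. The definition gives two properties:

- **(L1)** If $y\in P$ and $|x-y|<R^P_L(x)$, then $|x-y|^2$ lies in one of the $L$ *shells* $[u_l^P(x),u_l^P(x)+1)$ with $0\le l<L$.
- **(L2)** If $P$ has points at squared distances $v_1,\dots,v_l$ from $x$, with $v_1\ge1$ and $v_{i+1}\ge v_i+1$, then $u_l^P(x)\le v_l$. In particular, enlarging $P$ can only lower the rungs.

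### 3.2 Bounds via Series Expansions

**Taylor Error.** Let $r=|x-c|\le1/2$. The Taylor polynomial of $K(\cdot,y)$ about $c$ of degree less than $p$ has error at $x$ at most

$$41\,r^p e^{-|c-y|^2/2}.\tag{3}$$

Indeed, for a unit vector $v$, the function $\zeta\mapsto K(c+\zeta v,y)$ extends to an entire function. On $|\zeta|=1$ its modulus is at most $\exp(-|c-y|^2+2|c-y|+1)\le e^{3-|c-y|^2/2}$. Cauchy's estimate and $2e^3<41$ give (3).

**Stored Expansions.** For a center $c$ in an active cell, put $R(c)=R^X_{4\ell}(c)$, where $\ell=\lceil10\log_2n\rceil$. For $1\le j\le J$, let $T_{c,j}$ be the Taylor polynomial about $c$, of degree less than $2j+b$, of the kernel sum over $X\cap B(c,R(c))$. The center stores $R(c)$ and the coefficients of $T_{c,J}$. By (1)–(3), whenever $r=|x-c|\le1/J$,

$$|F(x)-T_{c,j}(x)|\le\eta_j:=r^{2j}+\theta,\qquad\theta:=ne^{-(R(c)-r)^2}.\tag{4}$$

**Pruning Rule.** We say that $c$ *settles $x$ at level $j$* if $r\le1/J$ and $|T_{c,j}(x)-\tau|\ge2\eta_j$. Testing this takes $O(j^d)$ time.

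### 3.3 Choosing Centers

An active cell $Q$ receives centers in three steps:

1. Divide $Q$ into $J^d$ equal subcubes and take their midpoints.
2. If $X\cap Q$ is nonempty, take $k^{2d+5}$ independent uniform draws from it.
3. Call a point of $X\cap Q$ *unsettled* if no current center of $Q$ settles it at level $k$. For $k^2$ rounds, or until none remain, make a uniformly random unsettled point a center.

Each active cell keeps an approximate neighbor structure on its centers. For $x\in Q$, let $s(x)$ be the distance to the nearest center of $Q$. Step 1 ensures that $s(x)\le1/(4J)$.

### 3.4 Iterative Refinement

The direct phase uses both indices of Section 2.3, built on $X$. In round $l$, put $R=R_l^X(x)$ and $R^+=R+\min(R,\lambda)$. Let $F_{lo}$ be the kernel sum over $X\cap B(x,R^+)$, and let

$$F_{hi}=F_{lo}+\min\left\{ne^{-(R^+)^2},\ \max(W_Q,W_0)\,e^{-(R^+)^2/2}\right\}.\tag{5}$$

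In an inactive cell the maximum equals $W_0$, so no stored weight is needed.

### 3.5 Classification Accuracy

If $c$ settles $x$ at level $j$, then (4) shows that $T_{c,j}(x)-\tau$ and $F(x)-\tau$ have the same sign, even when $\eta_j=0$. It also shows that

$$\gamma(x)\ge|x-c|^{2j}.\tag{6}$$

In the direct phase, (1) gives $F_{lo}\le F(x)\le F_{hi}$. By round $n+1$ the radius is infinite and the two bounds coincide. Thus Algorithm 1 always terminates with the correct label, including on exact ties.

### 3.6 Runtime Analysis

**Theorem 1.** *Fix $d\ge1$ and $\alpha\in(0,1)$. For the Gaussian kernel, in the model of Section 2.2:*

*(a) On every dataset, xKDC builds an index of size $O(n)$ in $O(n^{1+\alpha})$ time and labels every query correctly.*

*(b) Let $D$ be any probability distribution on $\mathbb R^d$, and fix any bandwidth and threshold. If the $n$ training points and the query are drawn independently from $D$, the expected query time is $O(\log n)$. The expected number of individual kernel evaluations is $O(\log\log n)$.*

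*The constants depend only on $d$ and $\alpha$.*

The expectation is over the sample, the query and the choice of centers. The distribution, bandwidth and threshold may all vary with $n$. The last two may also be computed from a separate, independent sample.

We outline the proof here and give it in full in Appendix A. We borrow the following terms from [8].

**Definition 1.** A query is *far* if the series phase labels it, and *near* if it enters the direct phase.

Draw a multiset $Z$ of $2n$ points from $D$. Let $X$ be a uniformly random half of $Z$, and pick the query uniformly from the other half. This gives the joint distribution in Theorem 1. It therefore suffices to show, for every fixed $Z$, that the expected costs of all queries $z\in Z$ sum to $O(n\log n)$. Write $Z_Q=Z\cap Q$.

**Lemma 1.** *For every multiset $Z$ of $2n$ points and every cell $Q$,*

$$\sum_{z\in Z_Q}\sqrt{\Pr[z\text{ is near}]}=O(1).$$

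Given Lemma 1, we need only pay for one direct phase per cell. The balls searched in these phases overlap little, so their total cost is $O(n\log n)$.

The lemma rests on the next theorem, proved in Appendix B. For a random variable $Y$, let $\operatorname{conc}(Y,\delta)=\sup_t\Pr[|Y-t|\le\delta]$. For $z\in S$, let $\operatorname{sep}_S(z)$ be the distance from $z$ to $S\setminus\{z\}$.

**Theorem 2.** *For every $d$ and $a\ge1$, the following holds for all sufficiently large $m$. Let $S\subset\mathbb R^d$ consist of $m$ distinct points and have diameter at most $1/2$. Let $\xi_y$, for $y\in S$, be independent and uniform on $\{0,1\}$. Then some $z\in S$ satisfies*

$$\operatorname{conc}\Big(\sum_{y\in S}\xi_yK(z,y),\ \operatorname{sep}_S(z)^m\Big)\le m^{-a}.$$

The conclusion cannot hold for every $z$. If all other points lie on a sphere about $z$, its concentration is of order $m^{-1/2}$.

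## 4. EVALUATION

Our evaluation is analytic. We have not implemented xKDC, and the constants in our proofs are far too large to predict a practical speedup.

| | tKDC [8] | xKDC |
|---|---|---|
| Expected query time, $d>1$ | $O(n^{(d-1)/d})$ | $O(\log n)$ |
| Margin condition | needed | none |
| Constant depends on $D$ and $t$ | yes | no |
| Space | $O(n)$ | $O(n)$ |
| Index construction | $O(n\log n)$ | $O(n^{1+\alpha})$ |

Table 1: Guarantees for exact classification in fixed dimension.

The margin condition cannot be removed by a better analysis of tKDC. That algorithm partitions $X$ among axis-parallel boxes, where we count an exactly evaluated point as a box. It bounds each kernel value using the vectors $d_{min}$ and $d_{max}$ of coordinatewise smallest and largest distances from the query to the box.

**Proposition 1.** *Let $D$ be uniform on the unit sphere in $\mathbb R^3$, and let $\tau=\mathbb E F(x)$, which is the same for all $x$ on the sphere. With probability at least $1/4$, every partition whose box bounds decide the query has $\Omega(n)$ boxes.*

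*Proof.* Fix $x$. Call $y\in X$ *regular* if $|y_i-x_i|\ge1/20$ for $i=1,2,3$ and no other training point is within $1/(2\sqrt n)$ of $y$. Each coordinate of $y$ is uniform on $[-1,1]$, and a cap of chordal radius $r$ has measure $r^2/4$. So $y$ is irregular with probability at most $3/20+1/16<1/4$. Also $\operatorname{Var}F(x)\le n/4$. By the inequalities of Markov and Chebyshev, with probability at least $1/4$, half of the points are regular and $\gamma(x)\le\sqrt n$.

Put $A=10^4$ and $w(y)=(|y_i-x_i|)_i$. By volume, each box has at most $16(4A+1)^3$ regular points with $w(y)$ within $A/\sqrt n$ of $d_{min}$ or $d_{max}$. Suppose there are fewer than $n/(64(4A+1)^3)$ boxes. Then at least $n/4$ regular points remain.

For each of these, $d_{min}\le w(y)\le d_{max}$ coordinatewise, so both $|d_{max}|^2-|w(y)|^2$ and $|w(y)|^2-|d_{min}|^2$ are at least $A/(20\sqrt n)$. Since $|w(y)|\le2$, for $n\ge A^2$ each such point adds at least $e^{-4}A/(40\sqrt n)$ to the error of each bound. Both errors then exceed $\sqrt n$, so $\tau$ lies strictly between the bounds. ∎

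## 5. RELATED WORK

**Density Classification.** The closest work is that of Gan and Bailis [8], who added threshold pruning to the tree method of Gray and Moore [9]. We keep their task and their principle of stopping once the threshold is excluded. KARL [6] accelerates threshold queries with tighter bounds at tree nodes. We know of no earlier polylogarithmic bound for exact classification that holds for every distribution.

**Fast Kernel Density Estimation.** Expansions on a grid come from the fast Gauss transform [10]. In fixed dimension it approximates a kernel average to additive error $\delta$ in time $\log^{O(d)}(1/\delta)$ per query; see [3, Theorem 15]. For a fixed bandwidth, and with a margin condition on the estimate itself, running it at increasing precision already gives fast exact classification. Our contribution is to dispense with such a condition, uniformly in the bandwidth. High-dimensional methods based on hashing [7] and fast embeddings [18] also return approximations, at a cost that grows with precision. Raising precision until a sign is certain is a standard technique for geometric predicates [15].

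**Anti-Concentration.** The Littlewood–Offord inequality of Erdős [19] gives concentration $O(m^{-1/2})$, and Theorem 2 applies it at many scales. Our use of a maximal set with separated subset sums follows Tao and Vu [17]. Fitting small differences into the gaps of a coarser sum resembles arguments for higher convex sequences [11]. The contrast between arithmetic structure and accurate polynomial approximation is in the spirit of Bombieri and Pila [5]. We also use barycentric spanners [2], and a crude form of known eigenvalue bounds for kernel matrices [4].

**Proximity Arguments.** Lemma 8 extends the cone argument of Stone [16] and the bounded overlap of nearest-neighbor balls [14]. Passing to a double sample is the classical symmetrization of Vapnik and Chervonenkis.

## 6. CONCLUSION

In fixed dimension, exact Gaussian density classification takes logarithmic expected time for queries from the data distribution, with no condition on that distribution. The time bound does not cover a bandwidth or quantile threshold computed from the training sample itself, although the labels remain correct in that case. We leave open that extension, other kernels, $O(n\log n)$ training time, and practical constants.

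## 7. REFERENCES

[1] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 45(6):891–923, 1998.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

[3] A. Backurs, P. Indyk, C. Musco, and T. Wagner. Faster kernel matrix algebra via density estimation. arXiv:2102.08341, 2021.

[4] F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*, 64, 1991.

[5] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 59, 1989.

[6] T. N. Chan, M. L. Yiu, and L. H. U. KARL: Fast kernel aggregation queries. In *ICDE*, 2019.

[7] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. In *FOCS*, 2020.

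[8] E. Gan and P. Bailis. Scalable kernel density classification via threshold-based pruning. In *SIGMOD*, 2017.

[9] A. G. Gray and A. W. Moore. Nonparametric density estimation: Toward computational tractability. In *SDM*, 2003.

[10] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 12(1), 1991.

[11] B. Hanson, O. Roche-Newton, and M. Rudnev. Higher convexity and iterated sum sets. *Combinatorica*, 42, 2022.

[12] S. Har-Peled. *Geometric Approximation Algorithms*. AMS, 2011.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[14] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44(1), 1997.

[15] J. R. Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. *Discrete Comput. Geom.*, 18, 1997.

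[16] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5(4), 1977.

[17] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169, 2009.

[18] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

[19] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

# APPENDIX

## A. RUNTIME ANALYSIS

We prove Theorem 1 from Theorem 2. Fix a multiset $Z$ of $2n$ points, treating repeated points as different elements. Let $X$ be a uniformly random $n$-element subset. We use two standard facts:

- **Chernoff's bound**, valid without replacement by [13, Theorem 4]. A sum over $X$ of fixed values in $[0,1]$, with mean $\mu$, is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Turán's bound.** A graph with $N$ vertices and average degree $\delta$ has an independent set of size at least $N/(\delta+1)$.

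### A.1 Margins

**Lemma 2.** *Let $S\subseteq Z$ have $m\ge1$ elements. Suppose that, for each value of $X\setminus S$, an event holds for at most $\phi2^m$ values of $X\cap S$. Then its probability is at most $4m\phi$.*

*Proof.* There are $\binom{2n}{n}\ge4^n/(2\sqrt n)$ choices of $X$, and at most $\phi4^n$ satisfy the event. This suffices when $m>n$. When $m\le n$, the set $X\setminus S$ has one of $m+1$ sizes, with at most $2^{2n-m}/\sqrt n$ choices of each size. The probability is then at most $2(m+1)\phi$. ∎

In particular, $X$ misses a given set of $m$ elements with probability at most $4m2^{-m}$.

Fix $a=\lceil4/\beta\rceil$. Theorem 2 with exponent $a+2$, combined with Lemma 2, gives a constant $m_0$ with the following property. Every set $S\subseteq Z_Q$ of $m\ge m_0$ distinct points contains a point $z$ with

$$\Pr[\gamma(z)\le\operatorname{sep}_S(z)^m]\le m^{-a}.\tag{7}$$

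Ladders give a second margin bound. For all $z\in Z$ and $L\ge1$,

$$\Pr\big[\gamma(z)<e^{-u_L^Z(z)-2}\big]\le4L2^{-L}.\tag{8}$$

The event is empty if the rung is infinite. Otherwise, take one point on each of the rungs $1,\dots,L$. Their kernel values decrease by factors of at least $e$. Their subset sums therefore differ by at least $(1-\frac1{e-1})e^{-u^Z_L(z)}>2e^{-u_L^Z(z)-2}$, and Lemma 2 applies with $\phi=2^{-L}$.

Let $\mathcal G$ be the event that $\gamma(z)\ge e^{-u_\ell^Z(z)-2}$ for all $z\in Z$. By (8), it fails with probability $O(n^{-8})$.

**Lemma 3.** *Suppose $\mathcal G$ holds. Let $c$ be a center of $Q$, and let $z\in Z_Q$ satisfy $r=|z-c|\le1/J$. If $c$ does not settle $z$ at level $j$, then $\gamma(z)<(r/2)^j$.*

*Proof.* We first show that $\theta\le r^{2J}+\gamma(z)/100$ in (4). Write $R=R(c)$, so that $R^2\ge4\ell$. If $R=\infty$, then $\theta=0$. Assume that $R$ is finite.

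If $rR>1/4$, then, because $1/r\ge J$ is large,

$$\theta\le ne^{-R^2/2}\le e^{-R^2/4}\le e^{-1/(64r^2)}\le r^{2/r}\le r^{2J}.$$

If $rR\le1/4$, moving from $c$ to $z$ changes the squared distance to any point of $B(c,R)$ by at most $1$. Apply (L2) at $z$ to training points on rungs $3,6,\dots,3\ell$ about $c$. This gives

$$u^Z_\ell(z)\le u^X_{3\ell}(c)+1\le R^2-\ell+1.$$

Hence $\theta\le ne^{1-R^2}\le ne^{4-\ell}\gamma(z)\le\gamma(z)/100$.

If $c$ does not settle $z$, then $\gamma(z)<3\eta_j\le6r^{2j}+0.03\,\gamma(z)$. So $\gamma(z)<7r^{2j}\le(r/2)^j$. ∎

The center chosen by Algorithm 1 has $r\le2s(z)\le1/J$. Thus, on $\mathcal G$,

$$\text{failure at level }j\text{ implies }\gamma(z)<s(z)^j.\tag{9}$$

### A.2 Near Queries

Fix a cell $Q$. Let $\bar W$ be its weight computed from $Z$, with the same $\lambda$, and let $M=|Z_Q|$. Then $W,M\le\bar W\le2n+1$, and $\sum_Q(\bar W_Q-1)=O(n)$.

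Call $Q$ *heavy* if $\bar W\ge4W_0$. Any other cell has $M=O(1)$ and $O(1)$ levels. There, Lemma 1 is immediate and the level tests cost $O(1)$ per query.

For the rest of this subsection, let $Q$ be heavy and put $\kappa=\lfloor(\bar W/4)^\beta\rfloor$. By the choice of $W_0$, we have $\kappa\ge m_0$ and $k\le2\kappa$. If $W\ge\bar W/4$, then $Q$ is active and $k\ge\kappa$.

**Lemma 4.** *With probability $1-O(\bar W^{-2})$, the event $\mathcal G$ holds, $W\ge\bar W/4$, and no point of $X\cap Q$ is unsettled after training.*

*Proof.* For $z\in Z_Q$, let $\sigma(z)$ be the least $\sigma\ge0$ with $\Pr[\gamma(z)\le\sigma^\kappa]>\kappa^{-a}$. It exists because $\gamma(z)$ takes finitely many values, and it satisfies $\Pr[\gamma(z)<\sigma(z)^\kappa]\le\kappa^{-a}$.

Scan $Z_Q$ in order of increasing $\sigma$. Make $z$ an *anchor* if it is farther than $\sigma(z)$ from every earlier anchor. The distance between two anchors exceeds both of their $\sigma$ values, so (7) shows that there are fewer than $\kappa$ anchors. Thus $Z_Q$ splits into fewer than $\kappa$ groups, with each $z$ within $\sigma(z)$ of its group's anchor.

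Since $M\kappa^{-a}=O(\bar W^{-3})$, a union bound and Chernoff's bound show that the following hold with probability $1-O(\bar W^{-2})$: the event $\mathcal G$, the bound $W\ge\bar W/4$, and $\gamma(z)\ge\sigma(z)^\kappa$ for all $z\in Z_Q$. Fix such an $X$.

Suppose step 3 picks $c$, and $y$ is in the same group with $\sigma(y)\ge\sigma(c)$. The center nearest to $y$ is now at distance $r\le\min(2\sigma(y),1/J)$. It settles $y$ at level $k$, since otherwise Lemma 3 gives $\gamma(y)<(r/2)^k\le(r/2)^\kappa\le\sigma(y)^\kappa$.

Given the earlier choices and the group of $c$, the point $c$ is uniform among the unsettled points of that group. So each round, with conditional probability at least $1/2$, removes at least half of the unsettled points of some group. This can happen at most $\kappa(1+\log_2\bar W)\le k^2/4$ times. By comparison with a binomial variable, unsettled points survive $k^2$ rounds with probability $e^{-\Omega(\kappa^2)}=O(\bar W^{-2})$. ∎

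For $1\le q\le M$, let $\rho_q(z)$ be the $q$-th smallest distance from $z$ to an element of $Z_Q$, counting $z$ itself.

**Lemma 5.** *For $j\ge m_0$, all but at most $2qj$ elements $z\in Z_Q$ satisfy $\Pr[\gamma(z)<\rho_q(z)^j]\le j^{-a}$.*

*Proof.* Every violator has $\rho_q(z)>0$. Join two violators $z,z'$ when $|z-z'|<\max(\rho_q(z),\rho_q(z'))$. Fewer than $q$ elements lie strictly within $\rho_q(z)$ of $z$, so the average degree is at most $2q-2$. If there were $2qj$ violators, Turán's bound would give an independent set $S$ of size $j$. Its points are distinct and satisfy $\operatorname{sep}_S(z)\ge\rho_q(z)$, contradicting (7). ∎

*Proof of Lemma 1.* Assume the event of Lemma 4, and let $z\in Z_Q$ be near. We claim that

$$\gamma(z)<|z-y|^k\quad\text{for every }y\in X\cap Q.\tag{10}$$

Put $s=s(z)$. By (9), $\gamma(z)<s^J=(s^{4k})^k$. So $s>0$, and it suffices to show that $|z-y|\ge s^{4k}$.

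Suppose not. Then $s(y)\ge s/2$. Since some center settles $y$ at level $k$, (6) gives $\gamma(y)\ge(s/2)^{2k}\ge s^{3k}$. Equations (1)–(3) with $p=1$ give

$$|F(z)-F(y)|\le41Ws^{4k}\le s^{4k-b}\le s^{3k}/2.$$

Hence $\gamma(z)\ge s^{3k}/2>s^J$, a contradiction. This proves (10).

Now let $m_0\le j\le\min(\kappa,M)$. Except with probability $4j2^{-j}$, one of the $j$ elements of $Z_Q$ nearest to $z$ is in $X$. In that case (10) gives $\gamma(z)<\rho_j(z)^j$. By Lemma 5, all but $2j^2$ elements of $Z_Q$ satisfy

$$\Pr[z\text{ is near}]\le j^{-a}+4j2^{-j}+O(\bar W^{-2}).$$

List these probabilities as $p_1\ge\dots\ge p_M$. For $i>2m_0^2$, take $j=\min(\kappa,\lfloor\sqrt{(i-1)/2}\rfloor)$ to obtain $p_i=O(i^{-4}+\bar W^{-2})$. Since $M\le\bar W$, we get $\sum_i\sqrt{p_i}=O(1)$. ∎

**Lemma 6.** *The expected cost of the level tests, summed over $z\in Z_Q$, is $O(\bar W)$.*

*Proof.* There are at most $16\kappa^2$ levels, so one query costs $O(\kappa^{2d+2})$. Put $q=\lceil\bar W/\kappa^{2d+4}\rceil$, and note that $q\ge\kappa$. If $M<q$, the claim follows.

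Otherwise fix $z$. Except with probability $e^{-q/16}$, at least $q/4$ of its $q$ nearest elements in $Z_Q$ belong to $X$. If this holds and $W\ge\bar W/4$, step 2 misses all of them with probability at most $\exp(-\kappa^{2d+5}q/(4M))\le e^{-\kappa/4}$.

So, except with probability $O(\bar W^{-2})$, the event $\mathcal G$ holds and $s(z)\le\rho_q(z)$. The exceptions contribute $O(M\kappa^{2d+2}\bar W^{-2})=O(1)$ in total. In all other cases, (9) shows that level $j+1$ is reached only if $\gamma(z)<\rho_q(z)^j$. By Lemma 5, the cost is at most

$$O(M)+\sum_{j=m_0}^{16\kappa^2}O(j^d)\,(2qj+Mj^{-a})=O(M+q\kappa^{2d+4})=O(\bar W).\qquad∎$$

Finding the cell and the center takes $O(\log n)$ time per query. The series phase therefore has total expected cost $O(n\log n)$ over $Z$.

### A.3 Searching Along Ladders

For $P\in\{X,Z\}$, let $\nu^P(x,R)$ count the nodes of the compressed quadtree of $P$ that have side at most $4R$ and are within distance $R$ of $x$. This count is nondecreasing in $R$. Every node for $X$ is also a node for $Z$, so $\nu^X\le\nu^Z$.

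**Lemma 7.** *For $R\ge1$, the distinct points of $X\cap B(x,R)$ can be listed in $O(\log n+\nu^X(x,R))$ time. Given the previous rung, $R=R^X_l(x)$ can be found in $O((1+\nu^X(x,R))\log n)$ time.*

*Proof.* To list the points, cover the ball by $O(1)$ dyadic cubes with side in $[R,2R)$. Descend from their largest nodes, expanding only nodes within distance $R$ of $x$. If $R=\infty$, list everything.

To find the rung, first use this procedure to count the $N$ distinct points at squared distance less than $u^X_{l-1}(x)+1$. Then $N\le\nu^X(x,R)$, and $R$ is the distance to the $(N+1)$-th nearest distinct point, or $\infty$ if there is none. Approximate neighbor search gives $R'\in[R,2R]$ in $O((N+1)\log n)$ time.

Cover $B(x,R')$ by $O(1)$ dyadic cubes with side in $[R',2R')$. Explore their nodes in order of distance, using a heap, until the $(N+1)$-th point is removed. Every removed node is counted by $\nu^X(x,R)$. ∎

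Partition the directions in $\mathbb R^d$ into $g=O(1)$ cones of angular diameter at most $30^\circ$.

**Lemma 8.** *Let $P\in\{X,Z\}$, $\mu\ge1$ and $L\ge1$. Let $C$ be a set of points at mutual distances at least $100\mu$, each within $\mu$ of $P$. Put $R_x=R_L^P(x)$. Then*

$$\sum_{x\in C}\nu^P(x,R_x)=O(nL^{g+2}),\qquad\sum_{x\in C}\nu^P(x,R_x^+)=O(nL^{g+2}\log\log n).$$

*Proof.* The *overlap* of a family of balls is the largest number of them that share a point. We first show that the balls $B(x,R_x)$ have overlap less than $(2gL)^{g+2}$. Suppose that this many contain a point $v$. For each $x\in C$, choose $\hat x\in P$ within $\mu$ of $x$.

Among the centers of the balls containing $v$, discard the at most one at distance less than $50\mu$ from $v$. Of the rest, keep those in the most populous cone about $v$. If $x,x'$ are kept and $|x'-v|\le|x-v|$, the law of cosines gives $|x-x'|\le|x-v|-|x'-v|/3$. Thus $|x-\hat x'|<R_x$, and by (L1), $\hat x'$ lies in one of $L$ shells about $x$.

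Repeatedly remove the kept point $x_i$ farthest from $v$. Each time, keep only a largest class of the remaining points $x'$ for which the $\hat x'$ share a shell and a cone about $x_i$. A step reduces $N\ge2$ points to at least $N/(2gL)$, so we obtain $x_1,\dots,x_{g+2}$.

Put $o=\hat x_{g+2}$. For $i<j\le g+1$, let $A=|x_i-o|$, $A'=|x_i-\hat x_j|$ and $E=|\hat x_j-o|$. All three are at least $98\mu$. The shared shell gives $|A^2-A'^2|<1$. The shared cone gives $E\le|A-A'|+2A\sin15^\circ\le0.6A$. So the angle between $x_i-o$ and $\hat x_j-o$ has cosine

$$\frac{A^2+E^2-A'^2}{2AE}<\frac13,$$

and it exceeds $70^\circ$. Replacing $x_i$ by $\hat x_i$ changes this angle by less than $1^\circ$. The $g+1$ vectors $\hat x_i-o$ therefore lie in different cones, a contradiction.

Next we use a volume argument. In a family of overlap $N$, only $O(N)$ balls have radius at least $s$ and come within $O(s)$ of a given point. The reason is that each contains a ball of radius $s$ inside a common ball of radius $O(s)$. Apply this with $s$ equal to a quarter of a node's side, or use the overlap itself for a node of side zero. Each of the $O(n)$ nodes is then counted $O(N)$ times, which proves the first bound.

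Finally, suppose $v\in B(x,R_x^+)$. Let $s$ be the power of two with $s\le\min(R_x,\lambda)<2s$. Then $B(x,R_x)$ has radius at least $s$ and comes within $2s$ of $v$. Since $1\le s\le\lambda$, there are $O(\log\log n)$ values of $s$. The enlarged balls thus have overlap $O(L^{g+2}\log\log n)$, and counting nodes as before proves the second bound. ∎

A set with at most one point per cell splits into $O(\mu^d)$ sets with mutual distances at least $100\mu$. To see this, color the cells by their grid coordinates modulo a suitable integer of order $\mu$.

### A.4 The Direct Phase

Assume $\mathcal G$, and let $z\in Z$ be near. If the round with radius $R$ fails, then

$$\gamma(z)\le W_0e^{-R^2}.\tag{11}$$

Indeed, failure implies $\gamma(z)\le F_{hi}-F_{lo}$. If $R\ge\lambda$, the first term in (5) is at most $e^{-R^2}$. Otherwise $\gamma(z)\le\max(W,W_0)e^{-2R^2}$, which suffices in an inactive cell. In an active cell, (9) and (2) also give $\gamma(z)\le1/W$. Multiplying the two bounds gives $\gamma(z)^2\le e^{-2R^2}$.

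Let $\Lambda(z)$ be the least $L$ such that the radius of the last round is at most $R^Z_L(z)$. By (L2), there are at most $\Lambda(z)$ rounds. We claim that, for $L>2+\ln W_0$,

$$\Pr[\mathcal G,\ z\text{ is near},\ \Lambda(z)>3L]\le8L2^{-L}.\tag{12}$$

We may assume that $u^Z_{3L}(z)$ is finite. By (8) and Lemma 2, the following both hold except with probability $8L2^{-L}$:

- $\gamma(z)\ge e^{-u_L^Z(z)-2}$;
- $X$ contains a point $y$ on one of the rungs $2L+1,\dots,3L$ of $Z$ about $z$.

Let $u_l^X(z)$ be the last rung of $X$ strictly below $u^Z_{2L}(z)$. Then $|z-y|^2\ge u_l^X(z)+1$, so

$$u_L^Z(z)+L\le u^Z_{2L}(z)\le u_{l+1}^X(z)\le|z-y|^2\le u^Z_{3L}(z).$$

By (11), round $l+1$ cannot fail. This proves (12).

Since $\min(p,p')\le\sqrt{pp'}$, it follows that

$$\Pr[\mathcal G,\ z\text{ is near},\ \Lambda(z)=L]\le O(2^{-L/8})\sqrt{\Pr[z\text{ is near}]}.$$

Put $R_z=R^Z_L(z)$. On this event, Lemma 7 bounds the cost of the direct phase by

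$$O(L)\left[(1+\nu^Z(z,R_z))\log n+\nu^Z(z,R_z^+)\right].\tag{13}$$

This quantity does not depend on $X$. By Lemma 1, the total contribution of a cell is at most $O(2^{-L/8})$ times the largest value of (13) in that cell. The maximizing points, one per occupied cell, split into $O(1)$ sets to which Lemma 8 applies with $P=Z$ and $\mu=1$. The total expected cost on $\mathcal G$ is therefore

$$\sum_{L\ge1}O\big(2^{-L/8}L^{g+3}\big)\,n(\log n+\log\log n)=O(n\log n).$$

The number of kernel evaluations is at most $L\,\nu^Z(z,R_z^+)$. The same calculation bounds its expected total by $O(n\log\log n)$.

Every query costs $O(n^2\log n)$ in the worst case, so the failure of $\mathcal G$ adds $o(1)$ to both totals. Adding the series phase and dividing by $n$ proves Theorem 1(b). ∎

### A.5 Training Time and Space

Correctness was shown in Section 3.5. An active cell has $O(k^{2d+5})$ centers, each with $O(k^{2d})$ coefficients. It thus uses $O(k^{9d})=O(W)$ space, and the total is $O(n)$ by (1).

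The weights take $O(n\lambda^d\log n)$ time to compute. Every center is within $\mu=\lambda+1$ of $X$, and each cell has $O(n^{7d\beta})$ centers. So the centers split into $O(n^{7d\beta}\lambda^d)$ sets to which Lemma 8 applies with $P=X$ and $L=4\ell$. Hence

$$\sum_c\big(1+\nu^X(c,R(c))\big)\le n^{1+7d\beta}\log^{O(1)}n.$$

By Lemma 7, a bound of the same form covers finding every $R(c)$ and listing the points in every $B(c,R(c))$.

The kernel factors over coordinates, and the Taylor coefficients of each factor satisfy a three-term recurrence. Adding one listed point to an expansion therefore takes $O(J^d)=O(n^{2d\beta})$ time. Testing every training point at level $k$ against every center of its cell takes $O(n^{1+8d\beta})$ time. The total is $n^{1+9d\beta}\log^{O(1)}n=O(n^{1+\alpha})$, which proves Theorem 1(a). ∎

## B. ANTI-CONCENTRATION

We prove Theorem 2. Notation introduced here is local to this appendix, and the only earlier result used is (3).

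Throughout, $m$ is large in terms of $d$ and $a$. A quantity is *polylogarithmic* if it is bounded by a power of $\log m$ whose exponent depends only on $d$ and $a$. For $A\subseteq S$, write

$$F_A(z)=\sum_{y\in A}K(z,y),\qquad Y_A(z)=\sum_{y\in A}\xi_yK(z,y).$$

Adding an independent variable cannot increase $\operatorname{conc}$. We abbreviate $\operatorname{sep}_S$ to $\operatorname{sep}$.

### B.1 Two Properties of the Kernel

The first lemma says that a few points control a short kernel sum on a whole set.

**Lemma 9.** *Let $G\subseteq S$ be nonempty with diameter at most $\Delta\le1/2$, and let $p\ge1$ be an integer. There is a nonempty $B\subseteq G$ with $|B|\le p^d$ such that every $g=F_A-F_{A'}$ with $|A\cup A'|\le N$ satisfies*

$$\max_G|g|\le p^d\Big(\max_B|g|+82N\Delta^p\Big).$$

*Proof.* Polynomials of degree less than $p$ form a space of dimension at most $p^d$. Among the evaluation functionals at points of $G$, choose a basis of their span whose determinant has the largest absolute value. Let $B$ be the corresponding points. By Cramer's rule, evaluation at any point of $G$ is a combination of these functionals with coefficients in $[-1,1]$. By (3), $g$ is within $41N\Delta^p$ of a polynomial of degree less than $p$ throughout $G$. The bound follows. ∎

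The second lemma limits cancellation, even when the points are separated at very different scales.

**Lemma 10.** *There is an integer $c=c(d)$ with the following property. Let $y_1,\dots,y_N\in S$ and $r_1,\dots,r_N\in(0,1/2]$ satisfy $|y_l-y_j|\ge r_l$ for all $j\ne l$. For distinct $A,A'\subseteq\{y_1,\dots,y_N\}$, some $l$ satisfies*

$$|F_A(y_l)-F_{A'}(y_l)|\ge r_l^{cN^2}.$$

*Proof.* Write $g=F_A-F_{A'}=\sum_j\sigma_jK(\cdot,y_j)$, with $\sigma_j\in\{-1,0,1\}$. Relabel so that $\sigma_1\neq0$ and $r_1$ is largest among the indices with $\sigma_j\ne0$. Translate so that $y_1=0$. Expanding $e^{2\langle x,y\rangle}$ over multi-indices $\omega$ gives

$$\sum_l\sigma_lg(y_l)=\sum_\omega\frac{2^{|\omega|}}{\omega!}\mu_\omega^2,\qquad\mu_\omega=\sum_j\sigma_je^{-|y_j|^2}y_j^\omega.$$

The polynomial $\pi(x)=\prod_{j>1}(1-\langle x,y_j\rangle/|y_j|^2)$ equals $1$ at $y_1$ and vanishes at the other points. So its coefficients satisfy $\sum_\omega\pi_\omega\mu_\omega=\pm1$. Their absolute values sum to at most $(2\sqrt d/r_1)^N$. Hence $|\mu_\omega|\ge(r_1/(2\sqrt d))^N$ for some $|\omega|<N$.

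It follows that some $l$ with $\sigma_l\ne0$ satisfies

$$|g(y_l)|\ge\frac{(r_1/(2\sqrt d))^{2N}}{N\cdot N!}\ge r_1^{cN^2}\ge r_l^{cN^2},$$

where the middle step uses $r_1\le1/2$. ∎

### B.2 Consequences of High Concentration

Suppose, for a contradiction, that

$$\operatorname{conc}(Y_S(z),\operatorname{sep}(z)^m)>m^{-a}\quad\text{for every }z\in S.\tag{14}$$

Put $L=\lceil a\log_2m\rceil$.

**Lemma 11.** *Under (14), the following hold for every $z\in S$.*

*(a) For each $N\ge1$, the values $F_A(z)$ with $|A|\le N$ are covered by $(2N+1)^L$ intervals of length $4N\operatorname{sep}(z)^m$.*

*(b) The distances from $z$ to the other points of $S$ lie in at most $3L^2$ dyadic ranges $[2^i,2^{i+1})$.*

*Proof.* (a) Put $\delta=\operatorname{sep}(z)^m$. Take a maximal $E\subseteq S$ for which the values $F_A(z)$, $A\subseteq E$, are pairwise more than $2\delta$ apart. Then $\operatorname{conc}(Y_E(z),\delta)=2^{-|E|}$, so (14) gives $|E|\le L$.

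For $y\notin E$, two subsets of $E\cup\{y\}$ have sums within $2\delta$, and exactly one of them contains $y$. So every $K(z,y)$, $y\in S$, is within $2\delta$ of a combination of the values $K(z,e)$, $e\in E$, with coefficients in $\{-1,0,1\}$. A sum of at most $N$ such values is within $2N\delta$ of a combination with integer coefficients in $[-N,N]$.

(b) Otherwise, taking every third occupied range gives $N=L^2$ points with $|z-y_{j+1}|\le|z-y_j|/4$. The numbers $v_j=1-K(z,y_j)$ lie between $|z-y_j|^2/2$ and $|z-y_j|^2$, so $v_{j+1}\le v_j/8$. Distinct subsets of these points of equal size thus have kernel sums that differ by at least

$$\tfrac67v_N\ge\operatorname{sep}(z)^2/4>4N\operatorname{sep}(z)^m.$$

Part (a) gives $2^N/(N+1)\le(2N+1)^L$, which is false for large $m$. ∎

### B.3 Proof of Theorem 2

For $i=0,1,\dots,\lceil3a\rceil$, we construct a set $S_i\subseteq S$ and an integer $k_i\ge1$, with $m/|S_i|$ and $k_i$ both polylogarithmic. Writing $\Delta_i=\operatorname{diam}S_i$ and $\delta_i=\Delta_i^{k_i}$, we require

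$$\operatorname{conc}(Y_{S\setminus S_i}(z),\delta_i)\le m^{-i/3}\quad\text{for every }z\in S_i.\tag{15}$$

Since $|S_i|\ge2$, every $z\in S_i$ has $\operatorname{sep}(z)\le\Delta_i$, and so $\operatorname{sep}(z)^m\le\delta_i$. Thus (15) for $i=\lceil3a\rceil$ contradicts (14) and proves the theorem.

Start with $S_0=S$ and $k_0=1$. Given $S_i$, we find many independent random choices inside it that change the kernel sum by much less than $\delta_i$, but by more than $\delta_{i+1}$.

**Pairing Subsets.** Apply Lemma 9 to $S_i$ with $\Delta=\Delta_i$ and $p=k_i+\lceil2\log_2m\rceil$, obtaining $B$. Choose a polylogarithmic $N$ with $(2N+1)^{Lp^d}\le2^{N-1}$.

Let $V\subseteq S_i$ have $N$ points. Classify each $A\subseteq V$ by recording, for every $z\in B$, an interval from Lemma 11(a) that contains $F_A(z)$. There are at most $2^{N-1}$ classes. Pair off the subsets within each class, leaving at most one per class. At least half of all subsets of $V$ are then paired, and every pair $A,A'$ satisfies

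$$\max_{S_i}|F_A-F_{A'}|\le p^d(4N\Delta_i^m+82N\Delta_i^p)\le\frac{86Np^d\,\delta_i}{m^2}\le\frac{\delta_i}m.\tag{16}$$

**Separated Groups.** Let $q=\lfloor|S_i|/(CL^2N)\rfloor$, for a large constant $C=C(d)$. Then $m/q$ is polylogarithmic. For $z\in S_i$, let $\rho(z)>0$ be the $q$-th smallest distance from $z$ to a point of $S_i$, counting $z$. Draw an arc from $z$ to each other $y\in S_i$ with $|z-y|\le4\rho(z)$.

Fix $y$ and a dyadic range $[s,2s)$. Any $z$ with $|z-y|$ in this range and an arc to $y$ has $\rho(z)\ge s/4$. Cover $B(y,2s)$ by $O(1)$ sets of diameter less than $s/4$. Each holds fewer than $q$ such points $z$. By Lemma 11(b), every in-degree is $O(L^2q)$. For large $C$, Turán's bound gives points $z_1,\dots,z_N$ with no arcs among them.

Let the *group* $G_l$ consist of $q$ points of $S_i$ nearest to $z_l$, and put $r_l=\operatorname{diam}G_l\le2\rho(z_l)$. Since $|z_l-z_j|>4\max(\rho(z_l),\rho(z_j))$, the distance from $G_l$ to every other group exceeds $r_l$.

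**Test Points.** Put $p'=cN^2+\lceil2\log_2m\rceil$ and $T=\lfloor q/(2p'^d)\rfloor$. In each group $G_l$, apply Lemma 9 with parameters $p'$ and $\Delta=r_l$, and remove the resulting set. Do this $T$ times in all, each time on the points that remain. Call the removed points *test points*.

At least $q/2$ points remain in each group. From them, form $h=\lfloor q/2\rfloor$ disjoint *blocks* $V_1,\dots,V_h$, each with one point from every group. Pair the subsets of each block as above.

Consider a pair $A,A'$ in a block, and put $g=F_A-F_{A'}$. By Lemma 10, $|g|\ge r_l^{cN^2}$ at the block's point in some group $G_l$. That point was present at each of the $T$ removals from $G_l$. So each removed set contains a point $z$ with

$$|g(z)|\ge\frac{r_l^{cN^2}}{p'^d}-82Nr_l^{p'}\ge r_l^{p'}\Big(\frac{m^2}{p'^d}-82N\Big)>2r_l^{p'}.$$

Say that the pair is *visible* at a test point $z\in G_l$ if $|g(z)|>2r_l^{p'}$. We have shown that every pair is visible at $T$ or more test points.

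The variables $\xi_y$ select a uniform subset of each block, independently across blocks. Let $U(z)$ count the blocks whose selected subset belongs to a pair visible at $z$. Summing over test points gives $\sum_z\mathbb EU(z)\ge hT/2$. There are at most $Nq$ test points, and each has $\mathbb EU(z)\le h$. Hence at least $T/4$ of them satisfy

$$\mathbb EU(z)\ge\frac{hT}{4Nq}\ge m^{2/3}.\tag{17}$$

Some group $G_l$ contains at least $T/(4N)$ of these points. Let them form $S_{i+1}$, and put $k_{i+1}=\max(p',k_i+1)$. Both $m/|S_{i+1}|$ and $k_{i+1}$ are polylogarithmic. Since $\Delta_{i+1}\le r_l\le\Delta_i\le1/2$,

$$\delta_{i+1}\le\min\big(r_l^{p'},\ \delta_i/2\big).\tag{18}$$

**Combining the Scales.** Fix $z\in S_{i+1}$ and a real number $t$, and let $V^*$ be the union of the blocks. For each block, condition on the pair containing its selected subset, or on the subset itself if it is unpaired. This fixes $U=U(z)$ and leaves

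$$Y_{V^*}(z)=t_0+\tfrac12\sum_e\pm g_e(z).$$

Here $t_0$ is a constant, $e$ runs over the blocks with a paired selection, $g_e$ is the difference for that pair, and the signs are independent and fair. By (16), $|Y_{V^*}(z)-t_0|\le\delta_i/2$.

Consider the event

$$|Y_{S\setminus S_i}(z)+Y_{V^*}(z)-t|\le\delta_{i+1}.$$

By (18), it requires $|Y_{S\setminus S_i}(z)+t_0-t|\le\delta_i$. The variable $Y_{S\setminus S_i}(z)$ is independent of the blocks, so by (15) this has probability at most $m^{-i/3}$.

Now condition on $Y_{S\setminus S_i}(z)$ as well. By (18), at least $U$ of the coefficients $g_e(z)/2$ exceed $\delta_{i+1}$ in absolute value. Erdős's inequality [19] states that a random signed sum with $U$ such coefficients lies in a closed interval of length $2\delta_{i+1}$ with probability at most

$$2^{-U}\binom U{\lfloor U/2\rfloor}\le(U+1)^{-1/2}.$$

Before conditioning, $U$ is a sum of independent indicators. So by (17),

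$$\mathbb E\frac1{U+1}=\int_0^1\mathbb E\,v^U\,dv\le\int_0^1e^{-(1-v)\mathbb EU}\,dv\le m^{-2/3}.$$

By Jensen's inequality, the event has probability at most $m^{-i/3}\cdot m^{-1/3}$. Finally, $(S\setminus S_i)\cup V^*\subseteq S\setminus S_{i+1}$, and adding the remaining independent terms cannot increase the concentration. This establishes (15) for $i+1$ and completes the proof. ∎
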